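\documentclass[11pt,a4paper]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[UKenglish]{babel}
\usepackage{charter}
\usepackage{microtype}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\T}{\mathcal{T}}
\newcommand{\autA}{\mathbb{A}}
\newcommand{\autB}{\mathbb{B}}
\newcommand{\rootnode}{\mathrm{root}}
\newcommand{\fun}{\mathsf{f}}
\newcommand{\bd}{\mathsf{bd}}
\newcommand{\dfc}{\mathsf{def}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\cp}{\mathsf{cap}}
\newcommand{\dom}{\operatorname{dom}}
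\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\Dis}{\operatorname{Dis}}
\newcommand{\Ret}{\operatorname{Ret}}
\newcommand{\Fert}{\operatorname{Fert}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\err}{\mathsf{error}}

\title{\textbf{Regular Tree Languages Are Weak and Borel\\ up to Measurable Defect}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{defect} of an infinite tree with respect to a specification is its bisimulation distance to the set of trees that satisfy the specification. For deadlock-free safety automata it is the optimal budget in the $\epsilon$-acceptance game of Moyasari, Beohar, Grellois and Kupke. We study the defect for all non-empty regular languages of infinite binary trees. When distance is the coin-flipping measure of the branches on which two trees differ, we show that two consequences of McNaughton's theorem, both false for trees, become true. First, the defect is the difference of the lower limits of two bounded sequences computed from finite prefixes of the tree. It is therefore of Baire class two, which is optimal, although the language need not be Borel. Second, the language has a sublanguage with the same defect that is definable in weak monadic second-order logic.

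We then classify the distance liftings given by symmetric norms. All defects are Borel if and only if weak logic always suffices, if and only if $\|(1+h,1-h)\|\le 1+O(h^2)$, if and only if the distance is bounded by a positive power of the measure. For every other symmetric norm, rigid acceptance reduces continuously to distinguishing defect $0$ from defect at least $1/2$.

\vspace{1.5em}
\noindent\textbf{2012 ACM Subject Classification:} Theory of computation $\to$ Automata over infinite objects; Theory of computation $\to$ Tree languages
\end{abstract}

\section{Introduction}

Much of linear-time verification rests on McNaughton's determinisation theorem~\cite{McN66}, which has two well-known consequences~\cite{Tho90}. The \emph{topological} one says that a regular language of infinite words is a Boolean combination of conditions of the form ``almost all prefixes pass a given test''. The \emph{logical} one says that monadic second-order logic (MSO) is no more expressive than weak MSO, which quantifies over finite sets only. Both fail for branching time. Regular tree languages need not be Borel~\cite{ADMN08}, weak MSO is strictly weaker than MSO~\cite{Rab70}, and an infinite alternation hierarchy lies between the two logics~\cite{Arn99}.

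Moyasari, Beohar, Grellois and Kupke~\cite{MBGK26} recently proposed to relax tree automata acceptance by a defect budget. For deadlock-free automata that accept all infinite plays, they proved that Verifier wins with budget $\varepsilon$ exactly when the input is within bisimulation distance $\varepsilon$ of an accepted tree. The distance depends on a \emph{distance lifting}, which says how the distances at two siblings combine. For the averaging lifting they computed the optimal budget in two examples and found a measure of a set of branches. They left open the exact relationship between distance liftings and measures.

Their result suggests studying, for an arbitrary non-empty regular language $L$, the \emph{defect}
\[
\dfc(\T,L)=\inf_{\T'\in L}\bd(\T,\T').
\]
This definition places a further quantifier over infinite trees in front of a condition that may already be non-Borel, so one might expect it to be more complicated than membership. We prove that, for the averaging lifting, it is much simpler. Our main theorem (Theorem~\ref{thm:main}) provides bounded computable functions $\alpha,\beta$ on finite trees such that, for every tree $\T$,
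\[
\dfc(\T,L)=\liminf_{N\to\infty}\alpha(\T|N)-\liminf_{N\to\infty}\beta(\T|N),
\]
where $\T|N$ is the prefix of depth $N$. Thus ``the defect is below $\varepsilon$'' is a $\bSig^0_3$ property, whatever the alternation depth of the specification, and this level is optimal. For the execution tree of a program and rational $\varepsilon$, it is a statement of first-order arithmetic. The formula has a version for every probability measure on branches, and a point mass gives back the topological consequence of McNaughton's theorem. We do not claim that $\alpha$ and $\beta$ are finite-state.

The logical consequence is restored as well. By Theorem~\ref{thm:weak}, again for the averaging lifting,
\[
\dfc(\cdot,L)=\dfc(\cdot,L')\quad\text{for some }L'\subseteq L\text{ definable in weak MSO.}
\]
So the defect cannot tell any level of the alternation hierarchy from weak MSO.

Finally, we show that measure is the cause of both phenomena. Among the liftings given by symmetric norms, all defects are Borel, and weak MSO suffices, precisely when the distance is bounded by a positive power of the measure (Theorem~\ref{thm:dich}). This answers the question of~\cite{MBGK26} for that class of liftings. The boundary is sharp: every power mean of finite exponent at least $1$ is on the good side, while mixing the average with any positive amount of the maximum produces non-Borel defects.

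\paragraph*{Related Works}

\textbf{Qualitative Tree Automata.} Carayol, Haddad and Serre~\cite{CHS14} call a run accepting when almost all of its branches are. They relate this semantics to Markov decision processes and consider the supremum, over all runs, of the measure of the accepting branches. Berthon et al.~\cite{BFF21} study emptiness for the alternating version. The elementary Proposition~\ref{prop:value} identifies the defect with one minus such a supremum. Our contribution is the structure of this quantity as a function of the tree, which to our knowledge was not known to be Borel.

\smallskip\noindent
\textbf{Measures of Tree Languages.} Regular sets of trees are measurable~\cite{GMMS17}, and their coin-flipping measure is computable~\cite{NPS23}. Those results concern a random tree. Here only the branch is random, and the results hold for every tree.

\smallskip\noindent
\textbf{Proof Techniques.} Counting disjoint infinite paths in a graph of bounded width is a classical device for word automata~\cite{Tho90,KV01}, and it has a counterpart for finite non-homogeneous Markov chains~\cite{Bla45,Son08}. Our packs are a weighted version of this idea for controlled processes. Reaching accepting states repeatedly with summable risks is standard for countable Markov decision processes~\cite{KMST19}. Elekes et al.~\cite{EFK20} characterise the functions that are upper limits along prefixes, and Lemma~\ref{lem:liminf} ends with an effective version of one of their implications. The exponent $2$ in our classification was suggested by Kakutani's theorem on product measures~\cite{Kak48}.

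\paragraph*{Organization}
Section~\ref{sec:prelim} fixes notation and lists the known results that we use. Section~\ref{sec:defect} defines the defect and expresses it through a B\"uchi automaton. Sections~\ref{sec:main} and~\ref{sec:weak} prove the topological and the logical theorem. Section~\ref{sec:liftings} classifies the liftings.

\section{Preliminaries}\label{sec:prelim}

\subsection{Labelled Binary Trees}

A \emph{tree} over a finite alphabet $\Sigma$ is a map $\T\colon 2^*\to\Sigma$. Trees with leaves, as in~\cite{MBGK26}, are covered by labelling all proper descendants of a leaf with a fresh padding letter. We write $\le$ for the prefix order, $\rootnode$ for the empty word, $\T_w$ for the subtree at $w$, and $\T|N$ for the restriction of $\T$ to the nodes of depth at most $N$. A tree is \emph{regular} if it has finitely many distinct subtrees. All topological notions for sets of trees refer to the product topology on $\Sigma^{2^*}$.

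A \emph{branch} is an element $x\in2^\omega$, and $x|N$ is its prefix of length $N$. The \emph{cone} $[w]$ is the set of branches through $w$, and $[X]=\bigcup_{w\in X}[w]$ for $X\subseteq2^*$. By a \emph{measure} we mean a Borel probability measure $\mu$ on $2^\omega$. The coin-flipping measure $\lambda$ is given by $\lambda[w]=2^{-|w|}$. We use two standard facts about a Borel set $H\subseteq 2^\omega$. By \emph{inner regularity}, $\mu(H)$ is the supremum of the measures of its closed subsets. By \emph{L\'evy's zero--one law},
\[
\mu(H\cap[x|N])\,/\,\mu[x|N]\longrightarrow1\qquad\text{for almost every }x\in H.
\]

\subsection{Automata and Threads}

A \emph{parity automaton} $\autA=(A,a_0,\Delta,\Omega)$ has a finite set of states $A$, an initial state $a_0$, transitions $\Delta(a)\subseteq\Sigma\times A\times A$ and priorities $\Omega\colon A\to\mathbb N$. A sequence of states is accepting if the largest priority occurring infinitely often is even. A \emph{B\"uchi automaton} has priorities in $\{1,2\}$, and its states of priority $2$ are called \emph{final}.

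\begin{definition}\label{def:thread}
A \emph{thread} of $\autA$ over $\T$ rooted at $u$ is a partial map $\rho\colon2^*\rightharpoonup A$ such that
\begin{enumerate}
\item $u\in\dom\rho\subseteq u2^*$, and $u\le v\le w\in\dom\rho$ implies $v\in\dom\rho$;
\item if $w\in\dom\rho$ has a child in $\dom\rho$, then there is a transition $(\T(w),b_0,b_1)\in\Delta(\rho(w))$ with $\rho(wi)=b_i$ for each child $wi\in\dom\rho$.
\end{enumerate}
We write $[\rho]$ for the closed set of branches with infinitely many prefixes in $\dom\rho$, and $\Acc(\rho)\subseteq[\rho]$ for the set of those along which $\rho$ is accepting. A thread is \emph{initial} if $u=\rootnode$ and $\rho(u)=a_0$.
\end{definition}

A \emph{run} is a thread with domain $2^*$, and it is accepting if $\Acc(\rho)=2^\omega$. A tree is \emph{accepted from} $a$ if it has an accepting run with $a$ at the root. The trees accepted from $a_0$ form the language of $\autA$, and such languages are called \emph{regular}.

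A \emph{subthread} is a restriction of a thread that satisfies Item~1 for some, possibly deeper, root. It is again a thread. For $v\in\dom\rho$, let $\rho_v$ be the restriction of $\rho$ to the extensions of $v$. If $K\subseteq[\rho]$ is closed and intersects $[v]$, let $\rho_{v,K}$ be the restriction of $\rho_v$ to the prefixes of branches in $K$. Then $[\rho_{v,K}]=K\cap[v]$.

We rely on the following two results.

\begin{theorem}[Rabin~\cite{Rab69,Rab72}]\label{thm:rabin}
The regular languages are exactly the MSO-definable ones. Their emptiness is decidable, and every non-empty regular language contains a regular tree.
\end{theorem}

\begin{theorem}[Niwi\'nski~\cite{Niw91}]\label{thm:niw}
A regular language containing only regular trees is obtained from a regular set of finite trees, with leaves labelled by variables $x_1,\dots,x_k$, by substituting a fixed regular tree for each variable.
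\end{theorem}

For a fixed regular tree $t$, the property $\T_w=t$ is expressible in weak MSO, because a finite word automaton computes $t(v)$ from $v$. Hence the languages in Theorem~\ref{thm:niw} are definable in weak MSO. Every language definable in weak MSO is Borel, since its quantifiers range over countable sets. In contrast, the regular language $L_{\mathrm{fin}}$ of $\{\ok,\err\}$-labelled trees with finitely many $\err$ labels on each branch is $\bPi^1_1$-complete, hence not analytic; see~\cite{ADMN08,Kec95}.

\section{Defect and the Value of a B\"uchi Automaton}\label{sec:defect}

\subsection{Distance Liftings and Defect}

\begin{definition}
Let $\fun\colon[0,1]^2\to[0,1]$ be monotone with $\fun(0,0)=0$. A \emph{bound} for $X\subseteq2^*$ is a function $d\colon2^*\to[0,1]$ that equals $1$ on $X$ and satisfies
\begin{equation}\label{eq:bound}
d(w)\ge\fun\bigl(d(w0),d(w1)\bigr)\qquad\text{for all }w\in 2^*.
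\end{equation}
The pointwise infimum of all bounds for $X$ is a bound, and we write $\cp_\fun(X)$ for its value at the root. With $\Dis(\T,\T')=\{w\mid\T(w)\ne\T'(w)\}$, the \emph{bisimulation distance} is
\[
\bd_\fun(\T,\T')=\cp_\fun(\Dis(\T,\T')).
\]
\end{definition}

This is the distance of~\cite[Section~3]{MBGK26} for the lifting induced by $\fun$. Indeed, the distance between the two roots involves only pairs of equal nodes, and on these the two definitions impose the same inequalities.

For the average $\fun(x,y)=(x+y)/2$ we have $\cp_\fun(X)=\lambda[X]$. On the one hand, $w\mapsto\lambda[w^{-1}X]$ is a bound, where $w^{-1}X=\{v\mid wv\in X\}$. On the other hand, every bound has $d(\rootnode)\ge\lambda[E]$ for each finite antichain $E\subseteq X$.

\begin{definition}
For a non-empty language $L$, a function $\fun$ as above and a measure $\mu$, put
\[
\dfc_\fun(\T,L)=\inf_{\T'\in L}\bd_\fun(\T,\T'),\qquad
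\dfc_\mu(\T,L)=\inf_{\T'\in L}\mu[\Dis(\T,\T')].
\]
\end{definition}

Thus $\dfc_\lambda$ is the defect for the averaging lifting.

\begin{remark}
For the automata of~\cite{MBGK26}, Theorem~4.1 of that paper shows that $\dfc_\fun$ is the infimum of Verifier's winning budgets. Taking the infimum is essential to our results. For the average, the trees at distance exactly $0$ from some member of $L$ are just the members of $L$.
\end{remark}

\subsection{From Parity to B\"uchi}

The \emph{value} of an automaton $\autA$ on $\T$ is
\[
\val^\autA_\mu(\T)=\sup\{\mu(\Acc(\rho))\mid\rho\text{ is an initial thread of }\autA\text{ over }\T\}.
\]
Let $L$ be a non-empty regular language. By Theorem~\ref{thm:rabin} we can compute a parity automaton $\autA$ for $L$ in which some tree is accepted from every state.

We associate with $\autA$ the usual B\"uchi automaton $\autB$ that guesses the dominating priority. Its states are pairs $(a,m)$, where the \emph{mode} $m$ is $\circ$, or $\bullet$, or an even priority $e\ge\Omega(a)$ of $\autA$. The initial state is $(a_0,\circ)$, and $(a,m)$ is final if $m=\Omega(a)$. The transitions from $(a,m)$ are the triples $(\sigma,(b_0,m_0),(b_1,m_1))$ such that $(\sigma,b_0,b_1)\in\Delta(a)$ and, unless $m=\circ$, both $m_i$ lie in $\{m,\bullet\}$. Erasing the modes \emph{projects} a thread of $\autB$ to a thread of $\autA$, and accepting branches stay accepting.

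\begin{lemma}\label{lem:lift}
For every measure $\mu$ and $\delta\in(0,1)$, every initial thread $\rho$ of $\autA$ is the projection of an initial thread $\rho'$ of $\autB$ with $\mu(\Acc(\rho'))\ge(1-\delta)\mu(\Acc(\rho))$.
\end{lemma}
\begin{proof}
For even $e$, let $H_{e,N}$ consist of the branches in $[\rho]$ on which $e$ occurs infinitely often and no larger priority occurs at depth $N$ or more. These sets increase with $N$, and together they cover $\Acc(\rho)$. By L\'evy's law, almost every branch in $\Acc(\rho)$ has a prefix $w\neq\rootnode$ such that $\mu(H_{e,|w|}\cap[w])>(1-\delta)\mu[w]$ for some even $e$. At each minimal such node $w$, switch from mode $\circ$ to a corresponding mode $e$. Afterwards, switch to $\bullet$ when a priority above $e$ appears. The resulting thread accepts all of $H_{e,|w|}\cap[w]$. Summing over these nodes $w$ gives the inequality.
\end{proof}

\begin{proposition}\label{prop:value}
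For every measure $\mu$ and every tree $\T$, we have $\dfc_\mu(\T,L)=1-\val^\autB_\mu(\T)$.
\end{proposition}
\begin{proof}
By projection and Lemma~\ref{lem:lift}, $\autA$ and $\autB$ have the same value, so we work with $\autA$.

\fbox{$\ge$} Take $\T'\in L$ and a run accepting it. Restrict the run to the nodes with no proper prefix in $\Dis(\T,\T')$. This is an initial thread over $\T$ that accepts every branch outside $[\Dis(\T,\T')]$.

\fbox{$\le$} Take an initial thread $\rho$ over $\T$ and a non-empty closed set $K\subseteq\Acc(\rho)$. Let $D$ be the set of prefixes of branches in $K$. At each $w\in D$ fix a transition as in Definition~\ref{def:thread}. If a child of $w$ is outside $D$, replace its subtree by a tree accepted from the state that this transition assigns to it. Every branch that stays in $D$ lies in $K$, so the resulting tree $\T'$ is in $L$. Moreover $\mu[\Dis(\T,\T')]\le1-\mu(K)$. We conclude by inner regularity.
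\end{proof}

\section{Defect Is a Difference of Two Lower Limits}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $L$ be a non-empty regular tree language and $\mu$ a measure. There are bounded rational-valued functions $\alpha,\beta$ on finite trees such that, for every tree $\T$,
\[
\dfc_\mu(\T,L)=\liminf_{N\to\infty}\alpha(\T|N)-\liminf_{N\to\infty}\beta(\T|N).
\]
If $w\mapsto\mu[w]$ is a computable rational-valued function, as it is for $\lambda$, then $\alpha$ and $\beta$ are computable, uniformly in an automaton for $L$.
\end{theorem}

Fix $\mu$ and $\T$. All threads in this section are threads of $\autB$ over $\T$, and $\val$ stands for $\val^\autB_\mu(\T)$.

The difficulty is that accepting threads do not form a compact set. We therefore never certify that a thread accepts. We certify only that threads survive, and that some of them cannot be made to accept by small modifications. Once the automaton has no room for further certificates, the surviving threads without the second certificate must be useful.

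\subsection{Barren Threads and Packs}

Two threads \emph{meet} at $w$ if both are defined at $w$ and have the same state there.

\begin{definition}
Let $\rho$ be a thread and $w\in\dom\rho$. A \emph{detour} at $w$ is a thread $\pi$ rooted at $w$ with $\pi(w)=\rho(w)$. It \emph{returns} at $v$ if it meets $\rho$ at $v$ and has a final state at some node $u$ with $w\le u<v$. Let $\Ret(\pi,\rho)$ be the union of the cones of the nodes at which it returns.

For $k\ge1$, the node $w$ is \emph{$k$-fertile} for $\rho$ if some detour $\pi$ at $w$ satisfies
\[
\mu(\Ret(\pi,\rho))>(1-1/k)\,\mu[w].
\]
The thread $\rho$ is \emph{$k$-barren} if it has no $k$-fertile node, and \emph{barren} if it is $k$-barren for some $k$. Let $\Fert(\rho)$ be the set of branches in $[\rho]$ that have, for every $k$, infinitely many $k$-fertile prefixes.
\end{definition}

A node that is $k$-fertile for a subthread of $\rho$ is $k$-fertile for $\rho$. Hence subthreads of $k$-barren threads are $k$-barren.

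\begin{definition}
A \emph{pack} is a finite family of threads, no two of which meet. Each member is assigned one of three roles, and each role has a weight.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Role}&\textbf{Requirement on the thread}&\textbf{Weight}\\\hline
plain&none&$1$\\\hline
certified&barren&$2$\\\hline
leader&initial&$2$\\\hline
\end{tabular}
\end{center}
There is at most one leader, since initial threads meet at the root. The \emph{score} of a pack is the weighted sum of the numbers $\mu[\rho]$ over its members $\rho$. Let $s^+$ be the supremum of the scores of all packs, and $s$ the supremum over the packs without a leader.
\end{definition}

If $\autB$ has $n$ states, then a branch lies in $[\rho]$ for at most $n$ members of a pack. So $0\le s\le s^+\le2n$. The core of the proof is the following identity.

\begin{proposition}\label{prop:identity}
$\val=s^+-s$.
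\end{proposition}

The two inequalities are proved separately. For $s^+\le s+\val$, we show that the fertile part of a leader yields acceptance and that the rest of it can be certified.

\begin{lemma}\label{lem:fertile}
Every initial thread $\rho$ satisfies $\mu(\Fert(\rho))\le\val$.
\end{lemma}
\begin{proof}
Let $\delta>0$ and choose $k_1,k_2,\dots$ with $\sum_j1/k_j<\delta$. We build an initial thread $\pi$ from the root downwards, proceeding in stages along each branch. In stage $j$, it copies $\rho$ until it is at a $k_j$-fertile node $w$. It then copies a fixed detour witnessing that $w$ is $k_j$-fertile. Stage $j+1$ starts where this detour first returns. Where the thread being copied stops, so does $\pi$.

The nodes at which a detour of stage $j$ starts form an antichain. Hence the branches on which such a detour starts but never returns have measure at most $1/k_j$. A branch of $\Fert(\rho)$ outside all these exceptional sets completes every stage, and so sees final states infinitely often. Thus $\mu(\Acc(\pi))\ge\mu(\Fert(\rho))-\delta$.
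\end{proof}

\begin{lemma}\label{lem:certify}
For every thread $\rho$ and $\delta>0$, there is a pack without a leader that consists of subthreads of $\rho$ and has score at least $2\mu[\rho]-\mu(\Fert(\rho))-2\delta$.
\end{lemma}
\begin{proof}
Let $C_k$ be the set of branches in $[\rho]$ with no $k$-fertile prefix of length at least $k$. These sets are closed and increase to $[\rho]\setminus\Fert(\rho)$. Choose $k$ with $\mu(C_k)\ge\mu[\rho]-\mu(\Fert(\rho))-\delta$. Since $C_k$ is closed, we can choose $N\ge k$, at least the depth of the root of $\rho$, such that the union $U$ of the cones of depth $N$ intersecting $C_k$ satisfies $\mu(U)\le\mu(C_k)+\delta$.

Consider each $u\in\dom\rho$ of depth $N$. If $[u]$ intersects $C_k$, take $\rho_{u,C_k}$, which is $k$-barren, as a certified member. Otherwise take $\rho_u$ as a plain member. The score is
\[
2\mu(C_k)+\mu([\rho]\setminus U)\ge\mu(C_k)+\mu[\rho]-\delta\ge2\mu[\rho]-\mu(\Fert(\rho))-2\delta.\qedhere
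\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:identity} ($s^+\le s+\val$)]
Packs without a leader have score at most $s$. In a pack with leader $\rho$, replace $\rho$ by the threads of Lemma~\ref{lem:certify}. The result is a pack without a leader. By Lemma~\ref{lem:fertile}, the score has dropped by at most $\val+2\delta$, and $\delta$ is arbitrary.
\end{proof}

For the other inequality we need to know that certified members cannot keep meeting an accepting thread.

\begin{lemma}\label{lem:barren}
Let $\rho$ be a barren thread and $\pi$ any thread. Along almost every branch of $\Acc(\pi)$, the two threads meet only finitely often.
\end{lemma}
\begin{proof}
Let $\rho$ be $k$-barren, and let $H$ be the set of branches of $\Acc(\pi)$ with infinitely many meetings. If the threads meet at $w$, then $\pi_w$ is a detour and $H\cap[w]\subseteq\Ret(\pi_w,\rho)$. So every branch of $H$ has infinitely many prefixes $w$ with $\mu(H\cap[w])\le(1-1/k)\mu[w]$. By L\'evy's law, $\mu(H)=0$.
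\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:identity} ($s^+\ge s+\val$)]
Let $\pi$ be an initial thread and $\delta\in(0,1)$. Choose a pack $\mathcal P$ without a leader whose score exceeds $s-\delta$.

Let $M_N$ be the closed set of branches in $[\pi]$ along which $\pi$ meets no member of $\mathcal P$ at depth $N$ or more. The threads $\pi_{u,M_N}$, for the nodes $u$ of depth $N$ whose cones intersect $M_N$, can be added to $\mathcal P$ as plain members. This raises the score by $\mu(M_N)$, so $\mu(M_N)<\delta$. The sets $M_N$ increase, so their union has measure at most $\delta$.

Along each branch of $\Acc(\pi)$ outside this union, $\pi$ meets some member $\rho$ of the finite family $\mathcal P$ infinitely often, and the branch then lies in $[\rho]$. By Lemma~\ref{lem:barren}, $\rho$ is plain, except on a null set of branches. Call $w$ a \emph{junction} if $\pi$ meets at $w$ a plain member $\rho^w$ such that
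\[
\mu([\rho^w]\cap[w])\ge(1-\delta)\mu[w].
\]
By L\'evy's law, the cones of the junctions cover a set of measure at least $\mu(\Acc(\pi))-\delta$. So there is a finite antichain $J$ of junctions with $\mu[J]\ge\mu(\Acc(\pi))-2\delta$.

Let $\pi'$ be the initial thread that agrees with $\pi$ on the root and on the prefixes of nodes in $J$, agrees with $\rho^w$ on the extensions of each $w\in J$, and is undefined elsewhere. Then $\mu[\pi']\ge(1-\delta)\mu[J]$.

Take $N\ge1$ larger than the depths of the nodes in $J$ and of the roots of the members of $\mathcal P$. Replace each member $\rho$ by its pieces $\rho_u$ with $u\in\dom\rho$ and $|u|=N$, keeping its role. This gives a pack with the same score, all of whose members are undefined at depths less than $N$. From depth $N$ on, $\pi'$ is the union of some of the plain pieces, namely those of $\rho^w$ that lie below $w$, for $w\in J$. Remove these pieces and add $\pi'$ as the leader. The result is a pack, and its score has changed by $-\mu[\pi']+2\mu[\pi']$. Therefore
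\[
s^+\ge s-\delta+(1-\delta)\bigl(\mu(\Acc(\pi))-2\delta\bigr).
\]
Let $\delta$ tend to $0$ and take the supremum over $\pi$.
\end{proof}

\subsection{Computing Scores from Finite Prefixes}

We now let the tree vary and write $s(\T)$ and $s^+(\T)$.

\begin{lemma}\label{lem:liminf}
Each of $s(\T)$ and $s^+(\T)$ has the form $\liminf_N\gamma(\T|N)$ for a function $\gamma$ with rational values in $[0,2n]$. Under the computability assumption of Theorem~\ref{thm:main}, $\gamma$ is computable uniformly in $\autB$.
\end{lemma}
\begin{proof}
We treat $s^+$. For $s$, omit leaders throughout. A \emph{shape} is a finite list that prescribes, for each member of a pack, its root, its role and, if it is certified, a number $k$ for which it must be $k$-barren. Enumerate the shapes, with repetitions, so that all roots in shape number $j$ have depth at most $j$.

For $N\ge j$, consider the packs of shape $j$ whose threads are defined only at depths at most $N$. Define their \emph{$N$-score} like the score, with $\mu[\dom\rho\cap2^N]$ in place of $\mu[\rho]$. Let $g_j(N)$ be the largest $N$-score, or $0$ if there is no such pack. Detours can return to these threads only at depths at most $N$. So $g_j(N)$ is found by a finite search that depends only on $\T|N$.

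Truncating threads preserves the shape and turns an $(N+1)$-score into an $N$-score that is at least as large. Hence $g_j(N)$ is non-increasing in $N$, and its limit $g_j$ is at least the score of any pack of shape $j$. Conversely, if $g_j>0$, K\"onig's lemma gives a family of threads each of whose truncations, at a depth $N\ge j$, is a pack of shape $j$ with $N$-score at least $g_j$. This family is itself a pack of shape $j$. Here barrenness passes to the limit because $\Ret(\pi,\rho)$ is the increasing union of the corresponding sets for the truncations of $\rho$. The score of this pack is the limit of its $N$-scores, so it is at least $g_j$. Thus $s^+=\sup_jg_j$.

It remains to turn this supremum of infima into a lower limit. For $N\ge m$ put
\[
G_m(N)=2^{-m}\Bigl\lfloor2^m\max_{j\le m}g_j(N)\Bigr\rfloor.
\]
This is non-decreasing in $m$ and non-increasing in $N$. For fixed $m$ it is eventually equal to a constant $G_m$, and $\sup_mG_m=s^+$. Let $m(N)$ be the least $m<N$ with $G_m(N)\ne G_m(N-1)$, or $N$ if there is none. Put $\gamma(\T|N)=G_{m(N)}(N)$.

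We have $m(N)\to\infty$, so $\liminf_N\gamma(\T|N)\ge G_m$ for every $m$. For the same reason, there are infinitely many $N$ such that $m(N')>m(N)$ for all $N'>N$. For such an $N$, the sequence $G_{m(N)}(\cdot)$ never changes after $N$, and so $\gamma(\T|N)=G_{m(N)}\le s^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Propositions~\ref{prop:value} and~\ref{prop:identity}, $\dfc_\mu(\T,L)=(1+s(\T))-s^+(\T)$. Apply Lemma~\ref{lem:liminf} to both terms.
\end{proof}

\begin{corollary}\label{cor:borel}
For every non-empty regular $L$ and every measure $\mu$, the function $\dfc_\mu(\cdot,L)$ is of Baire class at most two. The conditions $\dfc_\mu(\T,L)<\varepsilon$ and $\dfc_\mu(\T,L)>\varepsilon$ define $\bSig^0_3$ sets. For $\mu=\lambda$ and rational $\varepsilon$, they are given by $\Sigma^0_3$ formulas of arithmetic with parameter $\T$, and each of the two sets is $\bSig^0_3$-complete for some $L$ and $\varepsilon$.
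\end{corollary}
\begin{proof}
A lower limit of continuous functions is of Baire class at most two. The defect is below $\varepsilon$ if and only if there are rationals $p,q$ with $p-q\le\varepsilon$, $\liminf_N\alpha(\T|N)\le p$ and $\liminf_N\beta(\T|N)>q$. The last two conditions are $\bPi^0_2$ and $\bSig^0_2$, and effectively so when $\alpha$ and $\beta$ are computable. The other inequality is symmetric.

For completeness, send a sequence of words $y_i\in\{\ok,\err\}^\omega$ to the tree with $\T(1^i)=\ok$ and $\T(1^i0v)=y_i(|v|)$. This map is continuous. If $y_i$ contains $\err$ infinitely often, then any member of $L_{\mathrm{fin}}$ differs from $\T$ on every branch through $1^i0$. Relabelling just these subtrees with $\ok$ gives a member of $L_{\mathrm{fin}}$. So $\dfc_\lambda(\T,L_{\mathrm{fin}})$ is the sum of $2^{-i-1}$ over these $i$, and it is positive exactly when some $y_i$ contains $\err$ infinitely often. Similarly, the defect for the language ``every branch contains $\ok$ infinitely often'' is below $1$ exactly when some $y_i$ contains $\ok$ infinitely often. Both conditions on $(y_i)_i$ are $\bSig^0_3$-complete~\cite[Section~23.A]{Kec95}.
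\end{proof}

\begin{remark}
Let $\mu$ be the point mass at $0^\omega$, and let $L$ say that the leftmost branch spells a word of a non-empty $\omega$-regular language $W$. Then $s$ and $s^+$ are bounded and integer-valued, and $s^+-s$ is the indicator function of $W$. So $W$ is a Boolean combination of the $\bSig^0_2$ sets $\{s>i\}$ and $\{s^+>i\}$. This is the topological consequence of McNaughton's theorem.
\end{remark}

\section{Up to Defect, MSO Is Weak MSO}\label{sec:weak}

\begin{theorem}\label{thm:weak}
Every non-empty regular tree language $L$ has a sublanguage $L'$, definable in weak MSO, with the following property. For every measure $\mu$ without atoms, every $\T\in L$ and every $\delta>0$, some $\T'\in L'$ satisfies $\mu[\Dis(\T,\T')]<\delta$. Consequently $\dfc_\mu(\cdot,L')=\dfc_\mu(\cdot,L)$ for every such $\mu$.
\end{theorem}

The last sentence follows from the previous one by the triangle inequality. Weak MSO cannot guess an infinite run, so we shall write a run of $\autB$ into the tree, on a set of branches of small measure. No spare letters are available, and the tree has to stay in $L$. We therefore write by choosing between subtrees that the automaton does not distinguish.

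\subsection{Types and Codes}

The \emph{type} $\theta(\T)$ of a tree, with respect to a parity automaton, is the set of states from which it is accepted. The trees of a given type form a regular language. Replacing the subtrees at an antichain of nodes by trees of the same types preserves the type of the whole tree, because accepting runs can be transferred in both directions.

\begin{lemma}\label{lem:sparse}
If a regular language contains a non-regular tree, then it contains a non-regular tree with only finitely many distinct regular subtrees.
\end{lemma}
\begin{proof}
Use the types of an automaton for the language. By Theorem~\ref{thm:rabin}, if a type has exactly one tree then that tree is regular, and if it has at least two trees then it has two regular ones. Fix these one or two \emph{representatives} for each realised type.

Let $\T$ be a non-regular member of the language. There is a branch $x$ such that every $\T_{x|N}$ is non-regular. Replace each subtree hanging off $x$ by a representative of its type. Every possible result is in the language. If infinitely many of these subtrees have a type with two representatives, there are uncountably many results, so one of them is non-regular. Otherwise almost all of the subtrees are unchanged, so any result has some $\T_{x|N}$ as a subtree and is non-regular.

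In a non-regular result, no subtree rooted on $x$ is regular, since the whole tree would then be regular. So every regular subtree is a subtree of a representative.
\end{proof}

\begin{lemma}\label{lem:codes}
Let $K_1,\dots,K_m$ be regular languages, not necessarily distinct, each containing a non-regular tree. There are regular trees $c_i\in K_i$ such that $c_i$ is not a subtree of $c_j$ whenever $i\ne j$.
\end{lemma}
\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. For $j\ge2$ choose $t_j\in K_j$ by Lemma~\ref{lem:sparse}. Removing from $K_1$ the finitely many regular subtrees of the $t_j$ leaves a non-empty regular language. Let $c_1$ be a regular tree in it. For $j\ge2$, remove from $K_j$ the subtrees of $c_1$ and the trees that have $c_1$ as a subtree. What remains is regular and contains $t_j$, so the induction hypothesis applies.
\end{proof}

From now on types refer to the automaton $\autA$ for $L$ from Section~\ref{sec:defect}. A type is \emph{rich} if some non-regular tree has it, and \emph{poor} otherwise. By substitution, all subtrees of a tree of poor type have poor type. Call $\T$ \emph{simple} if every branch has a prefix $w$ such that $\theta(\T_w)$ is poor. The simple trees form a regular language that is closed under taking subtrees. By K\"onig's lemma they are all regular. A tree that is not simple has a rich type, and at least one of its two immediate subtrees is not simple.

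By Lemma~\ref{lem:codes} we can fix, for every rich type $\theta$ and every state $b$ of $\autB$, a regular non-simple tree $c(\theta,b)$ of type $\theta$, so that $c(\theta,b)$ is a subtree of $c(\theta',b')$ only if $(\theta,b)=(\theta',b')$. We call these trees \emph{codes}, and say that a node $w$ of $\T$ \emph{carries} a code if $\T_w$ is one. Let $R_a$ be the set of trees that are accepted from $a$ and are either simple or codes. It is a regular language of regular trees, so it is definable in weak MSO by Theorem~\ref{thm:niw}.

\subsection{The Weak Sublanguage}

For a tree $\T$, let $S(\T)$ be the set of nodes $w$ such that $\T_w$ is not simple. This set is prefix-closed, and each of its nodes has a child in it. A \emph{fork} is a node with both children in $S(\T)$. The \emph{track} of a fork $u$ is the infinite path that starts at $u1$ and always moves to the leftmost child in $S(\T)$. Distinct forks have disjoint tracks: if $v$ is on the track of $u$, then $u$ is the longest fork with $u1\le v$.

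\begin{definition}
A fork $u$ is \emph{tagged} with $b$ if no node $w\le u$ carries a code, some node on the track of $u$ carries a code, and the first such code is $c(\theta,b)$ for some $\theta$.

A \emph{witness} for $(u,b)$ is a finite thread $\pi$ of $\autB$ rooted at $u$ with $\pi(u)=b$, in whose domain $u$ has two children and every node has zero or two children, such that each leaf $v$ of the domain satisfies one of the following:
\begin{enumerate}
\item[(i)] $\T_v\in R_a$, where $a$ is the projection of $\pi(v)$;
\item[(ii)] $v$ is tagged with $\pi(v)$, and $\pi$ has a final state at some $w$ with $u\le w<v$.
\end{enumerate}
The language $L'$ consists of the trees in $R_{a_0}$, together with the trees that have a witness for $(\rootnode,(a_0,\circ))$ and a witness for every pair $(u,b)$ such that $u$ is tagged with $b$.
\end{definition}

Membership in $S(\T)$ is expressible in weak MSO by Theorem~\ref{thm:niw}. A node $v$ is on the track of $u$ if and only if $u1\le v\in S(\T)$ and $w0\notin S(\T)$ whenever $u1\le w$ and $w1\le v$. Witnesses are finite. Hence $L'$ is definable in weak MSO.

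\begin{proof}[Proof of Theorem~\ref{thm:weak} (inclusion)]
Clearly $R_{a_0}\subseteq L$. For any other tree in $L'$, start with the witness at the root. At each leaf satisfying (i), attach an accepting run of $\autA$. At each other leaf, attach a witness for its tag, and repeat. After projection we obtain a run of $\autA$. A branch either enters one of the attached accepting runs or passes through infinitely many witnesses. In the second case it is accepting for $\autB$ by (ii), and hence for $\autA$. So $L'\subseteq L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak} (approximation)]
Let $\T\in L$ and $\delta\in(0,1)$. If $\T$ is simple then $\T\in L'$, so assume that $S=S(\T)$ contains the root. By Lemma~\ref{lem:lift} there is an initial run $\rho$ of $\autB$ over $\T$ that projects to an accepting run of $\autA$ and has $\mu(\Acc(\rho))>1-\delta$. In particular, the projection of $\rho(w)$ lies in $\theta(\T_w)$ for all $w$.

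Let $Z$ be the countable set consisting of the leftmost branch of $S$ and the branches determined by the tracks. Since $\mu$ has no atoms, there is a closed set $K\subseteq\Acc(\rho)\setminus Z$ with $\mu(K)>1-\delta$. Let $D$ be the set of nodes of $S$ that are prefixes of branches in $K$, and let $C$ be the set of minimal nodes of $S\setminus D$.

We obtain $\T'$ by replacing $\T_v$, for each $v\in C$, with a code of the same type. If $v$ is on the track of a fork $u$, we use $c(\theta(\T_v),\rho(u))$. Otherwise we use any code of that type. No branch of $K$ passes through $C$, so $\mu[\Dis(\T,\T')]<\delta$. It remains to show that $\T'\in L'$.

Suppose that $w$ has no proper prefix in $C$, which is the case for the nodes of $D$ and their children. Then
\begin{equation}\label{eq:same}
\theta(\T'_w)=\theta(\T_w)\qquad\text{and}\qquad w\in S(\T')\iff w\in S.
\end{equation}
The first part holds by substitution. For the second, either some node of $C$ extends $w$, and both $\T_w$ and $\T'_w$ have a non-simple subtree, or $\T_w=\T'_w$. In particular, the two trees have the same forks in $D$.

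\begin{claim}
In $\T'$, every tagged node lies in $D$. Every fork $u\in D$ such that no $w\le u$ carries a code is tagged with $\rho(u)$.
\end{claim}
\begin{proof}[Proof of Claim]
A tagged node has no prefix in $C$, because the nodes of $C$ carry codes. By \eqref{eq:same} it is in $S$, and therefore in $D$.

Let $u\in D$ be a fork. Since $K$ is closed and disjoint from $Z$, the track of $u$ in $\T$ leaves $D$. Its first node $v$ outside $D$ lies in $C$. By \eqref{eq:same}, the track of $u$ in $\T'$ also passes through $v$, which carries $c(\theta(\T_v),\rho(u))$. The first code on this track thus has $c(\theta(\T_v),\rho(u))$ as a subtree, and so equals it.
\end{proof}

If $\T'$ is a code, then $\T'\in R_{a_0}$ by \eqref{eq:same}. Otherwise, let $u$ be the root or a tagged node of $\T'$. Then $u\in D$, no $w\le u$ carries a code, and by the claim it suffices to find a witness for $(u,\rho(u))$. We show that each branch $x$ through $u$ has a prefix $v>u$, with parent in $D$, at which $\rho$ satisfies (i) or (ii) in $\T'$.
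\begin{enumerate}
\item Suppose that $x$ leaves $D$. Its first node $v$ outside $D$ is in $C$ or outside $S$. So $\T'_v$ is a code or is simple, and (i) holds by \eqref{eq:same}.
\item Suppose that $x$ stays in $D$ and some prefix $v$ of $x$ carries a code. Then $v>u$, and again (i) holds.
\item Suppose that $x$ stays in $D$ and no prefix of $x$ carries a code. Then $x\in K\subseteq\Acc(\rho)\setminus Z$. A branch of $S$ that turns right at only finitely many forks lies in $Z$, so $x$ passes through infinitely many forks. By the claim, each such fork $v$ is tagged with $\rho(v)$. Since $x\in\Acc(\rho)$, every sufficiently deep one satisfies (ii).
\end{enumerate}
Cut $\rho_u$ at the first such node on each branch. By K\"onig's lemma the result is finite. Its inner nodes lie in $D$, where $\T$ and $\T'$ agree, so it is a thread over $\T'$. It is the required witness.
\end{proof}

\section{Relating Distance Liftings and Measure}\label{sec:liftings}

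We now ask which liftings behave like the average. Let $\|\cdot\|$ be a \emph{symmetric norm} on $\mathbb R^2$, that is, a norm invariant under exchanging the coordinates and under changing their signs. Such a norm is monotone on the non-negative quadrant. Throughout this section
\[
\fun(x,y)=\min\{1,\|(x,y)\|\}.
\]
This class contains the maximum, the truncated sum, the power means $M_r(x,y)=((x^r+y^r)/2)^{1/r}$ for $r\ge1$, and their discounted versions.

The function $\cp_\fun$ is monotone. It is subadditive, because $\min\{1,d+d'\}$ is a bound for $X\cup X'$ whenever $d$ and $d'$ are bounds for $X$ and $X'$. Hence $\bd_\fun$ satisfies the triangle inequality. Moreover $\cp_\fun(X2^*)=\cp_\fun(X)$, because a bound for $X$ can be raised to $1$ on all extensions of nodes in $X$.

\begin{theorem}\label{thm:dich}
For a symmetric norm, the following statements are equivalent:
\begin{enumerate}
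\item There is $\kappa$ such that $\|(1+h,1-h)\|\le1+\kappa h^2$ for all $h\in[0,1]$.
\item There is $r\ge1$ such that $\cp_\fun(X)\le(\lambda[X])^{1/r}$ for all $X\subseteq2^*$.
\item For every non-empty regular language $L$, the function $\dfc_\fun(\cdot,L)$ is Borel.
\item Every non-empty regular language $L$ has a non-empty sublanguage $L'$, definable in weak MSO, with $\dfc_\fun(\cdot,L')=\dfc_\fun(\cdot,L)$.
\end{enumerate}
If they fail, then for every non-empty regular $L$ there are a regular language $L^\sharp$, over another finite alphabet, and a continuous map $\T\mapsto\T^\sharp$ such that
\begin{equation}\label{eq:gap}
\T\in L\implies\T^\sharp\in L^\sharp,\qquad\qquad\T\notin L\implies\dfc_\fun(\T^\sharp,L^\sharp)\ge\tfrac12.
\end{equation}
\end{theorem}

For example, Item~1 holds for each $M_r$ and whenever $\|(1,1)\|<1$. It fails whenever $\|(1,1)\|>1$. It also fails for $(1-\eta)M_1+\eta\max$ with any $\eta\in(0,1]$, where the left-hand side is $1+\eta h$.

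\begin{proof}[Proof of Theorem~\ref{thm:dich} ($1\implies2$)]
We may assume $\kappa\ge1$. Put $\varphi(h)=\|(1+h,1-h)\|$. We first find $r$ with $\varphi(h)\le M_r(1+h,1-h)$ on $[0,1]$. We have
\[
M_r(1+h,1-h)=1+\tfrac{r-1}2h^2+O(h^4)\qquad(h\to0).
\]
So for $r=2\kappa+2$ the inequality holds on some interval $[0,h_1]$ with $0<h_1<1/\kappa$. It persists there for larger $r$, since $M_r$ is non-decreasing in $r$. The ratio $\varphi(h)/(1+h)=\|(1,\frac{1-h}{1+h})\|$ is non-increasing in $h$, and its value $c$ at $h_1$ is at most $(1+\kappa h_1^2)/(1+h_1)<1$. For all large $r$ and all $h\ge h_1$ we get
\[
\varphi(h)\le c(1+h)\le2^{-1/r}(1+h)\le M_r(1+h,1-h).
\]
By homogeneity and symmetry, $\fun\le M_r$. Hence $w\mapsto(\lambda[w^{-1}X])^{1/r}$ is a bound for $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich} ($2\implies3$ and $2\implies4$)]
Item~4 follows from Theorem~\ref{thm:weak} for $\lambda$, Item~2 and the triangle inequality.

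For Item~3, let $t$ range over the countably many finite trees $\T'|N$ with $\T'\in L$. Let $L_t$ be the regular language of members of $L$ that extend $t$. Let $E_t$ be the set of nodes of $t$ at which $t$ differs from $\T$. We show that
\begin{equation}\label{eq:formula}
\dfc_\fun(\T,L)=\inf_t\Bigl(\cp_\fun(E_t)+\bigl(\dfc_\lambda(\T,L_t)-\lambda[E_t]\bigr)^{1/r}\Bigr).
\end{equation}
This suffices, because $E_t$ depends on a finite prefix of $\T$ and $\dfc_\lambda(\cdot,L_t)$ is Borel by Corollary~\ref{cor:borel}.

\fbox{$\le$} Let $\T'\in L_t$, $X=\Dis(\T,\T')$ and $Y=X\setminus E_t2^*$. The nodes of $Y$ are deeper than those of $t$ and have no prefix in $E_t$. So $[X]$ is the disjoint union of $[E_t]$ and $[Y]$. Therefore
\[
\cp_\fun(X)\le\cp_\fun(E_t2^*)+\cp_\fun(Y)\le\cp_\fun(E_t)+(\lambda[X]-\lambda[E_t])^{1/r}.
\]
Now take the infimum over $\T'\in L_t$.

\fbox{$\ge$} Let $\T'\in L$ and $t=\T'|N$. The first summand in \eqref{eq:formula} is at most $\bd_\fun(\T,\T')$. The second is at most $(\lambda[\Dis(\T,\T')]-\lambda[E_t])^{1/r}$, which tends to $0$ as $N$ grows.
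\end{proof}

When Item~1 fails, a level of the tree can be split into two parts, each of which is almost as costly to alter as the whole level. No measure allows this.

\begin{lemma}\label{lem:split}
Suppose that Item~1 fails, and let $\delta\in(0,1)$. There are $k\ge1$ and a partition of $\{0,1\}^k$ into non-empty sets $E_0,E_1$ such that every $d\colon2^*\to[0,1]$ satisfying \eqref{eq:bound} has
\[
d(w)\ge(1-\delta)\min_{u\in E_i}d(wu)\qquad\text{for all }w\in2^*\text{ and }i\in\{0,1\}.
\]
\end{lemma}
\begin{proof}
We distinguish two cases. In each, $z$ denotes the minimum in the statement.

Suppose that $c=\|(1,1)\|>1$. Choose $k$ with $c^{k-1}\|(1,0)\|\ge1$, and let $E_i$ consist of the words ending in $i$. Then $d(wv)\ge\min\{1,z\|(1,0)\|\}$ for all $v$ of length $k-1$. Applying \eqref{eq:bound} a further $k-1$ times gives $d(w)\ge\min\{1,c^{k-1}z\|(1,0)\|\}\ge z$.

Suppose that $\|(1,1)\|\le1$, so that $\fun$ equals the norm on $[0,1]^2$. Put $\kappa=\frac2\delta(\frac2\delta+2)$ and choose $h\in[0,1]$ with $\|(1+h,1-h)\|>1+\kappa h^2$. Necessarily $h>0$. Take a linear form $px+qy$ that is bounded above by the norm and equals it at $(1+h,1-h)$. By invariance under sign changes we may assume $p,q\ge0$. Put $c=p+q\le1$ and $\tau=p-q$. Then $c+\tau h>1+\kappa h^2$, which gives
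\[
\kappa h<\tau\le1\qquad\text{and}\qquad1-c<\tau h<\tau^2/\kappa.
\]
Choose an odd $k$ with $2/\delta\le k\tau^2\le2/\delta+2$, and let $E_i$ consist of the words in which $i$ has the majority. Iterating $d(v)\ge p\,d(v0)+q\,d(v1)$ yields $d(w)\ge c^kPz$ for $i=0$. Here $P$ is the probability that $0$ has the majority among $k$ independent bits, each equal to $0$ with probability $p/c$. The number of zeros minus the number of ones has mean $k\tau/c\ge k\tau$ and variance at most $k$. By Chebyshev's inequality, $P\ge1-1/(k\tau^2)\ge1-\delta/2$. Also $c^k\ge1-k\tau^2/\kappa\ge1-\delta/2$. Hence $d(w)\ge(1-\delta)z$. For $i=1$, exchange $p$ and $q$, using the symmetry of the norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich} (the case where Item~1 fails)]
We construct the reduction \eqref{eq:gap}, and then deduce that Items~3 and~4 fail. This completes the equivalence.

For $j\ge0$, apply Lemma~\ref{lem:split} with $\delta_j=2^{-j-2}$ to obtain $k_j$, $E^j_0$ and $E^j_1$. Note that $\prod_j(1-\delta_j)\ge1/2$. A \emph{milestone} is a node $u_0\cdots u_{l-1}$ with $l\ge0$ and $|u_j|=k_j$. Its \emph{address} is the word $i_0\cdots i_{l-1}$ with $u_j\in E^j_{i_j}$. The tree $\T^\sharp$ labels each milestone of address $v$ by $(\T(v),i)$, where $i$ is the last bit of $v$, or $0$ if $v$ is empty. All other nodes receive a blank label. The map $\T\mapsto\T^\sharp$ is continuous.

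Let $\autA$ be a parity automaton for $L$. The automaton for $L^\sharp$ has states $(b_0,b_1,e)$, where $b_0,b_1\in A$ and $e\le\max\Omega$ is the priority of the state. It starts in $(a_0,a_0,0)$. On a blank label it sends $(b_0,b_1,0)$ to both children. On a label $(\sigma,i)$ it chooses $(\sigma,b'_0,b'_1)\in\Delta(b_i)$ and sends $(b'_0,b'_1,\Omega(b_i))$ to both children. If $\T\in L$, we obtain an accepting run over $\T^\sharp$ by using, at every milestone of address $v$, the transition that a fixed accepting run over $\T$ uses at $v$.

Conversely, suppose that $\bd_\fun(\T^\sharp,\T')<1/2$ for some $\T'\in L^\sharp$. Take a bound $d$ for $\Dis(\T^\sharp,\T')2^*$ with $d(\rootnode)<1/2$. By Lemma~\ref{lem:split} we can choose inductively, for every $v\in2^*$, a milestone $m(v)$ of address $v$ such that $m(v)<m(vi)$ and
\[
d(m(vi))\le d(m(v))/(1-\delta_{|v|}).
\]
Then $d(m(v))<1$ for all $v$. So $\T'$ agrees with $\T^\sharp$ at each $m(v)$ and at all of its prefixes. Take a run accepting $\T'$. The transitions of $\autA$ that it chooses at the nodes $m(v)$ form a run of $\autA$ over $\T$ from $a_0$. The priorities of this run along a branch $x$ appear, interleaved with zeros, along the branch through the nodes $m(x|N)$. Hence the run is accepting and $\T\in L$. This proves \eqref{eq:gap}.

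Now take $L=L_{\mathrm{fin}}$. By \eqref{eq:gap}, this non-analytic set is a continuous preimage of $U=\{\T\mid\dfc_\fun(\T,L^\sharp)<1/2\}$. So $U$ is not analytic, and Item~3 fails. If a Borel language $L'$ had the same defect as $L^\sharp$, then $\T\in U$ would be equivalent to the existence of $\T'\in L'$ and of a bound $d$ for $\Dis(\T,\T')$ with $d(\rootnode)<1/2$. This condition is analytic. So Item~4 fails too.
\end{proof}

\section{Conclusion}

When defect is the coin-flipping measure of the altered branches, regular tree languages regain two properties of regular word languages. Their defects are determined by two lower limits along finite prefixes, and they are already the defects of weakly definable languages. Among the liftings given by symmetric norms, Borel defects and weak definability both characterise the distances that are bounded by a positive power of the measure. For all the others, tolerating a defect below $1/2$ leaves acceptance topologically as hard as before.

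\subparagraph{Future work} Theorem~\ref{thm:dich} relies on convexity and homogeneity, and we do not know a corresponding criterion for arbitrary monotone liftings. We have also made no attempt to bound the size of the weak formula in Theorem~\ref{thm:weak}. Finally, packs are a one-player construction. It would be interesting to know whether the value of an alternating automaton along a random branch, in the setting of~\cite{BFF21}, is also a difference of two lower limits.

\end{document}
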